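\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Hb}{\overline H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm d}

\title{Smoothing without controllability for analytic Ornstein--Uhlenbeck dynamics, and optimal control of stochastic Volterra equations with Dini continuous data}
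\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing for an infinite dimensional Ornstein--Uhlenbeck semigroup is normally derived from a null controllability condition, which fails for the Markovian lifts of rough Volterra equations. We show that, when the drift $A$ generates an analytic semigroup, Dini continuity of the datum can take the place of this condition. The noise is additive. Its operator $G$ may be unbounded and arbitrarily degenerate, subject to a standard Hilbert--Schmidt bound. The transition semigroup makes every bounded H\"older function infinitely differentiable along all the directions $A^kG$. A derivative of weight $N$, where $A^kG$ has weight $2k+1$, exists under a Dini condition with $N-1$ logarithms.

Our main theorem carries the first order result over to Hamilton--Jacobi--Bellman equations with no loss in the modulus. If the Hamiltonian is Lipschitz in the $G$-gradient and the data are bounded and Dini continuous in the state, there is a unique mild solution with a $G$-gradient continuous in the state. For controls acting through $G$ we obtain a verification theorem and optimal feedbacks, the closed loop equation being solved in the weak sense. This covers Volterra equations with completely monotone kernels whose singularity has order less than $1/2$, with bounded nonlinear drifts and with running and terminal costs depending on the whole forward curve. For the rough Riemann--Liouville, gamma and logarithmic kernels, none of the Dini conditions can be weakened.
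\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Model problems}
\paragraph{Controlled Volterra equations.}
Let $K$ be a completely monotone kernel, for instance $K(t)=t^{\alpha-1}$ with $\alpha\in(1/2,1)$, and let $g\neq0$. We are interested in the stochastic Volterra integral equation (SVIE)
\begin{equation}\label{eq:svie}
y(s)=z(s)+\int_t^sK(s-r)\,\tilde b(r,y(r),u(r))\dd r+\int_t^sK(s-r)\,g\dd W(r),
\end{equation}
in which the control $u$ is chosen to minimize
\begin{equation}\label{eq:sviecost}
\E\Big[\int_t^T\tilde\ell(s,y(s),u(s))\dd s+\tilde\phi(y(T))\Big].
\end{equation}
In volatility models one also wants costs that depend on the forward curve, and these need not be Lipschitz.

\paragraph{Controlled equations on Hilbert spaces.}
A Markovian lift turns \eqref{eq:svie} into an equation
\begin{equation}\label{eq:state}
\mathrm dX_s=\big[AX_s+G\,b(s,X_s,u_s)\big]\dd s+G\dd W_s,\qquad X_t=x,
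\end{equation}
on a Hilbert space $H$. Here $A$ generates an analytic semigroup $S(t)$, and $G$ has rank one and takes values in a larger space $\Hb$. Parabolic equations with noise and control on the boundary have the same form. If $\mathcal L$ denotes the generator of the Ornstein--Uhlenbeck (OU) semigroup $P_t$ obtained for $b=0$, the Hamilton--Jacobi--Bellman (HJB) equation reads
\begin{equation}\label{eq:hjb}
\partial_tv+\mathcal Lv+\cH(t,x,\nabla^Gv)=0,\qquad v(T,\cdot)=\phi .
\end{equation}
The optimal feedback is a function of the derivative $\nabla^Gv$ along $G$. The question is for which data this derivative exists.

\subsection{State of the art}
\paragraph{HJB equations in infinite dimensions.}
Two methods produce $\nabla^Gv$; see \cite{FGS}. The first assumes that $P_t$ differentiates bounded functions. In the direction of a control operator $B$, this is the null controllability condition
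\begin{equation}\label{eq:range}
\operatorname{Im}S(t)B\subseteq\operatorname{Im}Q_t^{1/2},
\end{equation}
where $Q_t$ is the covariance of the OU process. One also needs an integrable bound on the minimum energy \cite{DZ,Mas}. Gozzi and Masiero \cite{GM17,GM23} require \eqref{eq:range} only after a projection, at the price of excluding running costs that depend on the state. Such costs are recovered in \cite{GM25,BF} under a range condition on a space of trajectories.

The second method, due to Fuhrman and Tessitore \cite{FT02}, uses backward stochastic differential equations (BSDEs). It applies to \eqref{eq:state} with no nondegeneracy, but the derivative is inherited from the data, which must be G\^ateaux differentiable. For Lipschitz data it gives a generalized gradient \cite{FT05}. Boundary noise is treated in \cite{DFT}.

\paragraph{Volterra equations.}
Typical lifts are not strong Feller \cite{Ham}. Bolli and de Feo \cite{BdF}, whose paper is our starting point, observe that partial smoothing is not available for them either. They impose the range condition only on the observed variable $y=\Gamma X$, and verify it by cancelling a displacement with a constant virtual control in the noise channel. In this way they solve the HJB equation for linear dynamics, a terminal cost depending on $y(T)$, and a running cost independent of the state.

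BSDEs are applied to Volterra control in \cite{BCM,Fon}. In particular \cite{Fon} obtains optimal weak controls from the martingale integrand, without identifying it as a derivative of a value function. Gasteratos and Pannier \cite{GP} solve Kolmogorov equations for $C_b^2$ data and ask whether the lifted semigroup regularizes nonsmooth data. Pannier \cite{Pan} proves integration by parts formulae for Volterra processes that trade the regularity of the direction against the H\"older exponent of the test function.

\subsection{Our results}
We assume that $S(t)$ is analytic and that $\|S(t)G\|_{\HS}\le Mt^{\nu-1/2}$ for some $\nu>0$. No range condition is imposed. For a concave modulus of continuity $\omega$ and an integer $N\ge1$, consider the condition
\begin{equation}\label{eq:dini}
\int_0^1\frac{\omega(r)}r\Big(\log\frac1r\Big)^{N-1}\dd r<\infty .
\end{equation}
For $N=1$ this is Dini's condition.

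\paragraph{Equations on Hilbert spaces.}
Theorem \ref{thm:smooth} concerns a bounded $f$ with modulus $\omega$. It states that $P_tf$ can be differentiated successively along $A^{k_1}G,\dots,A^{k_q}G$ whenever \eqref{eq:dini} holds with $N=\sum_i(2k_i+1)$, and that the derivative is $O(t^{-N/2})$. These are the directions and the powers of $t$ of the finite dimensional hypoelliptic theory \cite{Sei,Lun}.

Theorem \ref{thm:hjb} is our main result. If $\cH$ is Lipschitz in the gradient and the data are bounded and Dini continuous in $x$ (Hypothesis \ref{hyp:hjb}), then \eqref{eq:hjb} has a unique mild solution, and $|\nabla^Gv(t,x)|\le C(T-t)^{-1/2}$. The data may depend on the whole state, and $\cH$ need not be concave. For H\"older data the solution is twice differentiable along $G$. For bounded Dini continuous coefficients and a compact control set, Theorem \ref{thm:ver} identifies $v$ with the value function and gives optimal feedbacks.

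\paragraph{Volterra equations.}
Theorem \ref{thm:svie} applies this theory to \eqref{eq:svie}--\eqref{eq:sviecost}, for bounded Dini continuous coefficients and all kernels admissible in \cite{BdF}. Theorem \ref{thm:sharp} gives the converse for a class containing the rough Riemann--Liouville, gamma and logarithmic kernels. If \eqref{eq:dini} fails, then the smoothing theorem fails for some bounded function with modulus $\omega$. So, for these kernels, the HJB equation is solvable for all data with modulus $\omega$ if and only if $\omega$ is a Dini modulus.

In two respects our theory does not contain that of \cite{BdF}. The control must act through $G$, as it does in their Volterra application but not in their abstract setting. Also, our closed loop equation is solved in the weak sense, while they obtain strong solutions for smooth data and Lipschitz selections.

\paragraph{Method.}
The displacement $S(t)G$ cannot in general be cancelled by a virtual control. By analyticity, however, a polynomial control of degree $m$ cancels it up to an exponentially small error, and its norm is only of order $m$. Summing the resulting integrations by parts gives Theorem \ref{thm:smooth}. Cancelling a variation up to a small remainder is an idea of Hairer and Mattingly \cite{HM}. A similar balance between an approximation error and a Gaussian estimate appears in \cite{FP}, and our dyadic summation is that of Bernstein's inverse theorem in approximation theory.

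The usual fixed point argument does not extend this to \eqref{eq:hjb}, because the estimate gives no Dini modulus for $\nabla^GP_tf$. We instead resample high Legendre modes of the noise on all dyadic time scales at once, in such a way that the energy identities of the BSDE telescope (Lemma \ref{lem:energy}). Comparing a BSDE with a copy driven by partly resampled noise is the decoupling method of Geiss and Ylinen \cite{GY}. What we add is the choice of the modes and the ordered family of couplings.

\section{The abstract stochastic optimal control problem}
\paragraph{Notation.}
Fix $T>0$ and real separable Hilbert spaces $H,\Hb,\Xi$, with $H$ continuously and densely embedded in $\Hb$. We write $|\cdot|$ for the norms of $H$ and $\Xi$, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. A function $f$ on $\Hb$ is \emph{$G$-differentiable} if for each $x$ there is $\nabla^Gf(x)\in\Xi$ with
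\[
\tfrac{\mathrm d}{\mathrm d\theta}f(x+\theta G\xi)\big|_{\theta=0}=\langle\nabla^Gf(x),\xi\rangle,\qquad\xi\in\Xi .
\]

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A function $f$ on $H$ \emph{has modulus $\omega$} if $|f(x)-f(x')|\le\omega(|x-x'|)$. Concavity gives $\omega(r)\le(1+r/a)\omega(a)$ for $a>0$. Hence, for a random variable $R\ge0$,
\begin{equation}\label{eq:jensen}
\omega(cr)\le(1+c)\omega(r),\qquad\|\omega(R)\|_2\le2\omega(\|R\|_2).
\end{equation}
We put
\[
\cD_N(\rho)=\sum_{m\ge0}(m+1)^{N-1}\omega(2^{-m}\rho),\qquad\rho>0 .
\]
This is finite exactly when \eqref{eq:dini} holds. For $\omega(r)=r^\alpha$ it is a constant multiple of $\rho^\alpha$.

\paragraph{State equation.}
The next hypothesis is in force throughout.

\begin{hypothesis}[System]\label{hyp:sys}
\leavevmode
\begin{enumerate}
\item[(i)] $A$ generates an analytic $C_0$-semigroup $S(t)$ on $H$. For $t>0$, $S(t)$ extends to a bounded operator from $\Hb$ to $H$, denoted by the same symbol.
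\item[(ii)] $G\in\mathcal L(\Xi,\Hb)$, and $\cG(t):=S(t)G$ is Hilbert--Schmidt from $\Xi$ to $H$, with $\|\cG(t)\|_{\HS}\le Mt^{\nu-1/2}$ on $(0,T]$ for some $M>0$ and $\nu\in(0,1/2]$.
\end{enumerate}
\end{hypothesis}

By the semigroup law, the bound in (ii) follows from the usual condition $\int_0^Tt^{-2\nu}\|\cG(t)\|_{\HS}^2\dd t<\infty$ for continuity of the stochastic convolution. It holds with $\nu=1/2$ whenever $G$ is Hilbert--Schmidt into $H$. It holds with $\nu=1/4$ for the heat equation in $L^2(0,\pi)$ with Neumann boundary noise.

Let $W$ be a cylindrical Wiener process on $\Xi$, and let $W_A(t)=\int_0^t\cG(t-r)\dd W_r$. This is a continuous $H$-valued process. For bounded Borel $f:H\to\R$ set
\[
P_tf(x)=\E f(S(t)x+W_A(t)),\qquad t\in(0,T],\ x\in\Hb .
\]

\begin{hypothesis}[Control data]\label{hyp:control}
$U$ is a compact metric space. The maps $b:[0,T]\times H\times U\to\Xi$, $\ell:[0,T]\times H\times U\to\R$ and $\phi:H\to\R$ are bounded and Borel, and $b,\ell$ are continuous in $u$. The functions $b(s,\cdot,u)$, $\ell(s,\cdot,u)$ and $\phi$ have a common Dini modulus $\omega$.
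\end{hypothesis}

We use the weak formulation. An \emph{admissible system} at $(t,x)\in[0,T)\times\Hb$ consists of a filtered probability space satisfying the usual conditions, a cylindrical Wiener process $W$, and progressive processes $u$ and $X$, with values in $U$ and $H$, such that
\[
X_s=S(s-t)x+\int_t^s\cG(s-r)\big[b(r,X_r,u_r)\dd r+\mathrm dW_r\big],\qquad s\in(t,T].
\]

\paragraph{Cost functional.}
The cost of an admissible system is
\[
J(t,x;u)=\E\Big[\int_t^T\ell(s,X_s,u_s)\dd s+\phi(X_T)\Big],
\]
and $V(t,x)$ is its infimum over all such systems. Under Hypothesis \ref{hyp:control}, the Hamiltonian
\begin{equation}\label{eq:ham}
\cH(s,x,p)=\min_{u\in U}\big\{\langle b(s,x,u),p\rangle+\ell(s,x,u)\big\}
\end{equation}
satisfies the following hypothesis, which is all we need for the HJB equation.

\begin{hypothesis}[HJB data]\label{hyp:hjb}
$\phi:H\to\R$ is bounded and has a Dini modulus $\omega$. The map $\cH:[0,T]\times H\times\Xi\to\R$ is Borel, and for some $L>0$ we have $|\cH(s,x,0)|\le L$ and
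\begin{equation}\label{eq:Hmod}
|\cH(s,x,p)-\cH(s,x',p')|\le L|p-p'|+(1+|p|)\,\omega(|x-x'|).
\end{equation}
\end{hypothesis}

\section{Energy analysis via approximate virtual controls}
Let $\mathfrak h=L^2(0,T;\Xi)$, with norm $\|\cdot\|$, and write $W(w)=\int_0^T\langle w,\mathrm dW\rangle$ for $w\in\mathfrak h$. For $h\in(0,T]$ and $m\ge0$, let $\Pi^h_m$ be the orthogonal projection of $\mathfrak h$ onto the functions that vanish outside $[0,h]$ and are orthogonal to all $\Xi$-valued polynomials of degree less than $m$. In particular $\Pi_0^h$ is multiplication by $1_{[0,h]}$.

The Legendre polynomials $\mathsf L_n$ satisfy $|\mathsf L_n|\le1$ on $[-1,1]$ and
\begin{equation}\label{eq:leg}
\mathsf L_n^{(k)}(1)=\frac{(n+k)!}{2^kk!\,(n-k)!},\qquad0\le k\le n .
\end{equation}
The functions $e_n(r)=\sqrt{(2n+1)/h}\;\mathsf L_n(1-2r/h)$ form an orthonormal basis of $L^2(0,h)$. We extend them by zero and define the virtual controls
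\[
w_{k,m}=(-1)^k\sum_{n<m}e_n^{(k)}(0)\,e_n .
\]

\begin{lemma}[Approximate cancellation]\label{lem:virtual}
There are $\delta\in(0,1/2)$ and $C>0$ with the following properties.
\begin{enumerate}
\item[(i)] Let $s\in(0,T]$, $0<h\le\delta s/2$ and $m\ge0$. Let $p_{s,m}$ be the Taylor polynomial of degree $m-1$ of $r\mapsto\cG(s-r)$ at $r=0$, with $p_{s,0}=0$. Then
\[
\Big(\int_0^h\|\cG(s-r)-p_{s,m}(r)\|_{\HS}^2\dd r\Big)^{1/2}\le Cs^\nu\Big(\frac h{\delta s}\Big)^{m+1/2}.
\]
\item[(ii)] Let $t\in(0,T]$ and $h=\delta t/2$. Then $\|w_{k,m}\|\le C_k(m^2/t)^{k+1/2}$, and for $m>k$
\[
\Big\|\int_0^h\cG(t-r)w_{k,m}(r)\dd r-A^kS(t)G\Big\|_{\HS}\le Ct^\nu2^{-m}\|w_{k,m}\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\delta$ so that the complexification of $S$ is holomorphic and uniformly bounded on the discs $|z-s/2|\le\delta s$, $s\in(0,T]$. The formula $\cG(z)=S(z-s/2)\cG(s/2)$ extends $\cG$ to the disc $|z-s|\le\delta s$. Cauchy's inequalities give
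\[
\|\cG^{(n)}(s)\|_{\HS}\le C\,n!\,s^{\nu-1/2}(\delta s)^{-n}.
\]
Summing the tail of the Taylor series proves (i).

The bound on $\|w_{k,m}\|$ follows from \eqref{eq:leg}. For a polynomial $p$ of degree less than $m$ we have $\int_0^hp\,w_{k,m}\dd r=(-1)^kp^{(k)}(0)$. For $p=p_{t,m}$ and $m>k$ this equals $\cG^{(k)}(t)=A^kS(t)G$. Now apply (i) and the Cauchy--Schwarz inequality.
\end{proof}

\section{Dini smoothing for the Ornstein--Uhlenbeck semigroup}
Write $P_tf(x)=\Phi(S(t)x)$, where $\Phi(y)=\E f(y+W_A(t))$ for $y\in H$. The vector $A^kG\xi$ need not belong to $\Hb$. We therefore define differentiation of $P_tf$ along $A^kG\xi$, denoted by $\partial_{k,\xi}$, as differentiation of $\Phi$ along $A^kS(t)G\xi\in H$. For $k=0$ this is the usual derivative along $G\xi$.

\begin{theorem}[Smoothing without controllability]\label{thm:smooth}
Let $k_1,\dots,k_q\ge0$ be integers and $N=\sum_i(2k_i+1)$. Let $f:H\to\R$ be bounded, with a modulus $\omega$ satisfying \eqref{eq:dini}. Then for $t\in(0,T]$ the iterated derivative below exists, and
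\begin{equation}\label{eq:smooth}
\big|\partial_{k_q,\xi_q}\cdots\partial_{k_1,\xi_1}P_tf(x)\big|\le C_N\,t^{-N/2}\,\cD_N(t^\nu)\,|\xi_1|\cdots|\xi_q| .
\end{equation}
It is a $q$-linear form in $(\xi_1,\dots,\xi_q)$ which depends uniformly continuously, in norm, on $x\in\Hb$. The same statements hold for the corresponding derivative of $\Phi$ on all of $H$.
\end{theorem}

\begin{proof}
Let $|\xi_i|\le1$ and $h=\delta t/2$. Put
\[
w^i_m=w_{k_i,m}\,\xi_i,\qquad y^i_m=\int_0^h\cG(t-r)w_m^i(r)\dd r .
\]
By Lemma \ref{lem:virtual}(ii), $y_m^i\to A^{k_i}S(t)G\xi_i$ in $H$ as $m\to\infty$.

\emph{Step 1: derivatives along the approximate directions.}
Let $\mathcal E(w)=\exp(W(w)-\frac12\|w\|^2)$ and $F=f(y+W_A(t))$. The Cameron--Martin theorem gives
\[
\Phi\Big(y+\sum_i\theta_iy_m^i\Big)=\E\Big[F\,\mathcal E\Big(\sum_i\theta_iw_m^i\Big)\Big].
\]
Hence the iterated derivative of $\Phi$ along $y_m^1,\dots,y_m^q$ is
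\[
D^q_m(y)=\E[F\pi_m],\qquad\pi_m=\partial_{\theta_1}\cdots\partial_{\theta_q}\mathcal E\Big(\sum_i\theta_iw_m^i\Big)\Big|_{\theta=0}.
\]
The weight $\pi_m$ is the multiple Wiener integral of $w_m^1\otimes\dots\otimes w_m^q$, so
\begin{equation}\label{eq:weight}
\|\pi_m\|_2\le\sqrt{q!}\,\prod_i\|w_m^i\|\le C_N\,m^Nt^{-N/2}.
\end{equation}

\emph{Step 2: convergence.}
Let $\mathcal A_m$ be the $\sigma$-field generated by the variables $W(w)$ with $\Pi_m^hw=0$. We have $\E[\mathcal E(w)\mid\mathcal A_m]=\mathcal E(w-\Pi^h_mw)$. Thus $(\pi_m)$ is an $(\mathcal A_m)$-martingale, and $\pi_0=0$.

Set $R_m=\int_0^h(\cG(t-r)-p_{t,m}(r))\dd W_r$. The variable $F_m=f(y+W_A(t)-R_m)$ is $\mathcal A_m$-measurable. By Lemma \ref{lem:virtual}(i) and \eqref{eq:jensen},
\begin{equation}\label{eq:Fm}
\|F-F_m\|_2\le C\omega(2^{-m}t^\nu).
\end{equation}
For $m'>m$ it follows that
\[
|D^q_{m'}(y)-D^q_m(y)|=\big|\E[(F-F_m)(\pi_{m'}-\pi_m)]\big|\le C_N(m')^Nt^{-N/2}\omega(2^{-m}t^\nu).
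\]
Sum this along the sequence $m=0,1,2,4,8,\dots$. Since $\omega$ is monotone, the sum is at most $C_Nt^{-N/2}\cD_N(t^\nu)$. So $D^q_m$ converges along this sequence, uniformly in $y$ and in the $\xi_i$, to a limit $D^q$ obeying \eqref{eq:smooth}. Each $D_m^q$ is a $q$-linear form that is uniformly continuous in $y$ in norm, and so is $D^q$.

\emph{Step 3: identification.}
Steps 1 and 2 also apply to the first $i$ directions, for $i\le q$. With $D_m^0=D^0=\Phi$,
\[
D_m^{i-1}(y+\theta y_m^i)-D_m^{i-1}(y)=\int_0^\theta D_m^i(y+\sigma y_m^i)\dd\sigma .
\]
Passing to the limit shows that $D^i$ is the derivative of $D^{i-1}$ along $A^{k_i}S(t)G\xi_i$.
\end{proof}

For a bounded $\alpha$-H\"older function all these derivatives exist, and the right side of \eqref{eq:smooth} is a multiple of $t^{\alpha\nu-N/2}$.

The nonlinear problem requires a finer form of the first order estimate. For a real square integrable $F$, let $\zeta[F]\in\mathfrak h$ be its kernel in the first Wiener chaos, defined by $\langle\zeta[F],w\rangle=\E[F\,W(w)]$. Note that $\|\zeta[F]\|\le\|F\|_2$.

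\begin{lemma}[The gradient as an endpoint value]\label{lem:endpoint}
Let $f$ be bounded with a Dini modulus $\omega$. Let $t\in(0,T]$, $h=\delta t/2$, $x\in\Hb$ and $\zeta=\zeta[f(S(t)x+W_A(t))]$. Then $\zeta$ has a continuous version on $[0,h]$, for which $\zeta(0)=\nabla^GP_tf(x)$ and
\[
\sup_{[0,h]}|\zeta|\le4h^{-1/2}\sum_{m\ge0}\|\Pi_m^h\zeta\|\le Ct^{-1/2}\cD_1(t^\nu).
\]
\end{lemma}

\begin{proof}
We use the notation of the last proof, with $y=S(t)x$. Since $\Pi_m^h\zeta[F_m]=0$, \eqref{eq:Fm} gives $\|\Pi_m^h\zeta\|\le C\omega(2^{-m}t^\nu)$. This proves the second inequality.

Let $\zeta^m$ be the Legendre expansion of $\zeta|_{[0,h]}$ up to degree $m-1$. Because $\sum_{n<m'}e_n(r)^2\le(m')^2/h$, we have
\[
\sup_{[0,h]}|\zeta^{m'}-\zeta^m|\le m'h^{-1/2}\|\Pi^h_m\zeta\|,\qquad m'>m .
\]
The norms $\|\Pi_m^h\zeta\|$ are nonincreasing in $m$. Summing along $m=0,1,2,4,\dots$ gives uniform convergence and the first inequality. Finally, for $q=1$ and $k_1=0$ we have $D_m^1(y)=\langle\zeta^m(0),\xi_1\rangle$, which identifies $\zeta(0)$.
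\end{proof}

\section{Smoothing properties of the nonlinear convolution}\label{sec:conv}
In this section we assume Hypothesis \ref{hyp:hjb} with \eqref{eq:Hmod} replaced by
\begin{equation}\label{eq:Hbeta}
|\cH(s,x,p)-\cH(s,x',p')|\le L|p-p'|+\beta(s)\,\omega(|x-x'|),
\end{equation}
where $\beta\ge0$ is Borel and $(T-s)^{1/2}\beta(s)$ is bounded. Constants $C$ depend only on $L$, $T$ and the system, and not on $\beta$ or $\omega$.

\subsection{The backward equation}
For $(t,x)\in[0,T)\times\Hb$ let $X_s=S(s-t)x+\int_t^s\cG(s-r)\dd W_r$. In the filtration of $W$, consider
\begin{equation}\label{eq:bsde}
Y_s=\phi(X_T)+\int_s^T\cH(r,X_r,Z_r)\dd r-\int_s^T\langle Z_r,\mathrm dW_r\rangle,\qquad s\in[t,T].
\end{equation}
We use two standard facts; see \cite{FT02} and \cite{BDHPS}. First, a BSDE with square integrable data and a driver that is $L$-Lipschitz in $Z$ has a unique square integrable solution. Second, for two such equations with terminal values $\chi,\chi'$ and drivers $\psi,\psi'$,
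\[
\sup_s\|Y_s-Y'_s\|_2+\|Z-Z'\|_{L^2(\mathrm ds\otimes\mathbb P)}\le C\|\chi-\chi'\|_2+C\Big\|\int|\psi(s,Z_s)-\psi'(s,Z_s)|\dd s\Big\|_2 .
\]

Put $v(t,x)=Y_t^{t,x}$ and $v(T,\cdot)=\phi$. The stability estimate and dominated convergence show that $v$ is bounded and continuous on $[0,T)\times\Hb$. They also show that $(t,x)\mapsto Z^{t,x}1_{[t,T]}$ is continuous into $L^2(\mathrm ds\otimes\mathbb P)$. Since $S(\cdot)$ is bounded on $H$ over $[0,T]$,
\begin{equation}\label{eq:vmod}
v(s,\cdot)|_H\ \text{ has modulus }\ C\Big(1+\int_s^T\beta\Big)\omega .
\end{equation}
Uniqueness gives the flow property: on $[s,T]$, the solution started from $(t,x)$ is the solution started from $(s,X_s)$. In particular $Y_s=v(s,X_s)$.

Fix $(t,x)$ and $\tau\in(0,T-t]$ with $L\sqrt\tau\le1/3$. In the following decomposition \emph{time is measured from $t$}. Set
\[
\tau_j=2^{-j}\tau,\qquad h_j=\delta\tau_j/2\quad(j\ge0),\qquad I_j=[\tau_j,\tau_{j-1}]\quad(j\ge1),
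\]
and
\[
\Theta_0=Y_\tau,\qquad\Theta_j=\int_{I_j}\cH(s,X_s,Z_s)\dd s\quad(j\ge1),\qquad\zeta_j=\zeta[\Theta_j].
\]
By the flow property, $\E[\Theta_j\mid\mathcal F_{\tau_j}]=g_j(X_{\tau_j})$, where
\[
g_0=v(\tau,\cdot),\qquad g_j=v(\tau_j,\cdot)-P_{\tau_j}[v(\tau_{j-1},\cdot)]\quad(j\ge1).
\]
Therefore
\begin{equation}\label{eq:series}
Y_0=\sum_{j\ge0}P_{\tau_j}g_j(x).
\end{equation}
Each $g_j$ is bounded and, by \eqref{eq:vmod}, Dini continuous on $H$. On $[0,h_j]$ the kernels of $\Theta_j$ and $g_j(X_{\tau_j})$ agree. So Lemma \ref{lem:endpoint} shows that $\zeta_j$ is continuous there, with
\begin{equation}\label{eq:Bj}
\nabla^GP_{\tau_j}g_j(x)=\zeta_j(0),\qquad\sup_{[0,h_j]}|\zeta_j|\le CB_j,\qquad B_j:=\tau_j^{-1/2}\sum_{m\ge0}\|\Pi^{h_j}_m\zeta_j\| .
\end{equation}
It remains to show that the $B_j$ are summable, uniformly in $x$.

\subsection{An energy estimate across scales}

\begin{lemma}[Simultaneous resampling]\label{lem:energy}
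Suppose that $g_0$ has modulus $\kappa\omega$. For every integer $n\ge0$,
\[
\Big(\sum_{j\ge1}\tau_j^{-1}\big\|\Pi^{h_j}_{\lfloor n/j\rfloor}\zeta_j\big\|^2\Big)^{1/2}\le C\eta_n,
\]
where
\[
\eta_n=\kappa\,\omega(2^{-n/4}\tau^\nu)+\sum_{j\ge1}\tau_j^{-1/2}\,\omega\big(2^{-n/(4j)}\tau^\nu\big)\int_{I_j}\beta .
\]
\end{lemma}

\begin{proof}
Fix $J\ge1$. It suffices to bound the sum over $j\le J$ with a constant independent of $J$.

\emph{Step 1: ordered couplings.}
For $1\le j\le J$ put
\[
m_j=\lfloor n/j\rfloor,\qquad\Pi_j=\Pi^{h_j}_{m_j},\qquad\mathsf C_j=\sum_{i=j}^J\Pi_i,\qquad\mathsf R_j=(I+\mathsf C_j)^{-1}.
\]
Inversion reverses the order of positive operators, and $(I+\Pi_j)^{-1}=I-\frac12\Pi_j$. Hence
\begin{equation}\label{eq:order}
0\le\mathsf R_1\le\dots\le\mathsf R_J\le I,\qquad\tfrac12\Pi_j\le I-\mathsf R_j\le\mathsf C_j .
\end{equation}
Let $\widetilde W$ be an independent copy of $W$, and define
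\[
W^j(w)=W(\mathsf R_jw)+\widetilde W\big((I-\mathsf R_j^2)^{1/2}w\big),\qquad w\in\mathfrak h .
\]
Each $W^j$ is a cylindrical Wiener process. The operator $\mathsf R_j$ preserves $L^2(0,h_j;\Xi)$ and is the identity on its orthogonal complement. So $W^j$ has the same increments as $W$ after time $h_j$, and up to time $h_j$ it is a function of $(W,\widetilde W)|_{[0,h_j]}$.

For a square integrable functional $F$ of $W$, let $F^j$ be the same functional of $W^j$, and put $\cQ_j(F)=\E|F-F^j|^2$. If $F$ is real with symmetric chaos kernels $f_k$, Mehler's formula \cite[Chapter 4]{Jan} gives
\[
\cQ_j(F)=2\sum_{k\ge1}k!\,\big\langle f_k,(I-\mathsf R_j^{\otimes k})f_k\big\rangle .
\]
Tensor powers preserve the order of nonnegative operators. Thus \eqref{eq:order} yields
\begin{equation}\label{eq:Qprop}
\cQ_j(F)\le\cQ_{j-1}(F)\quad(j\ge2),\qquad\|\Pi_j\zeta[F]\|^2\le\cQ_j(F).
\end{equation}

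\emph{Step 2: the effect on the state.}
Let $s\in I_j$. The coordinates of $X_s-\E X_s$ in an orthonormal basis of $H$ lie in the first chaos. Sum over them and use $I-\mathsf R_j\le\mathsf C_j$. Since $h_i/(\delta s)\le2^{-(i-j+1)}$ for $i\ge j$, Lemma \ref{lem:virtual}(i) gives
\[
\cQ_j(X_s)\le2\sum_{i=j}^J\int_0^{h_i}\|\cG(s-r)-p_{s,m_i}(r)\|_{\HS}^2\dd r\le C\tau^{2\nu}\sum_{i=j}^J4^{-(i-j+1)(m_i+1/2)} .
\]
Now $m_i+\frac12\ge\frac n{4i}+\frac14$ and $\frac{i-j+1}i\ge\frac1j$. So $(i-j+1)(m_i+\frac12)\ge\frac n{4j}+\frac{i-j+1}4$, and
\begin{equation}\label{eq:QX}
\cQ_j(X_s)^{1/2}\le C\,2^{-n/(4j)}\tau^\nu,\qquad s\in I_j .
\end{equation}

\emph{Step 3: one scale.}
Define nonnegative numbers by
\[
y_0^2=\cQ_1(Y_\tau),\qquad y_j^2=\cQ_j(Y_{\tau_j}),\qquad z_j^2=\E\int_{I_j}|Z_s-Z^j_s|^2\dd s,
\]
\[
\epsilon_j=\int_{I_j}\beta(s)\big\|\omega(|X_s-X_s^j|)\big\|_2\dd s,\qquad a_j=L\tau_j^{1/2}z_j+\epsilon_j .
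\]
By \eqref{eq:QX} and \eqref{eq:jensen},
\begin{equation}\label{eq:data}
y_0+\sum_{j\le J}\tau_j^{-1/2}\epsilon_j\le C\eta_n .
\end{equation}
The interval $I_j$ has length $\tau_j$, so \eqref{eq:Qprop} and \eqref{eq:Hbeta} give
\begin{equation}\label{eq:aj}
\|\Pi_j\zeta_j\|\le\cQ_j(\Theta_j)^{1/2}\le a_j .
\end{equation}
On $I_j$, both $(Y,Z)$ and $(Y^j,Z^j)$ are driven by the increments of $W$, and both are adapted to $\mathcal F_s\vee\sigma(\widetilde W)$. In the identity
\[
\big(Y_{\tau_j}-Y^j_{\tau_j}\big)+\int_{I_j}\langle Z_s-Z^j_s,\mathrm dW_s\rangle=\big(Y_{\tau_{j-1}}-Y^j_{\tau_{j-1}}\big)+\big(\Theta_j-\Theta_j^j\big)
\]
the two terms on the left are therefore orthogonal. The first term on the right has norm at most $y_{j-1}$, by the monotonicity in \eqref{eq:Qprop}. Hence
\begin{equation}\label{eq:rec}
y_j^2+z_j^2\le(y_{j-1}+a_j)^2,\qquad1\le j\le J .
\end{equation}

\emph{Step 4: summation.}
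Let $\Sigma=y_0+\sum_ja_j$ and $z=(\sum_jz_j^2)^{1/2}$, with sums over $j\le J$. From \eqref{eq:rec} we get $y_j\le y_{j-1}+a_j\le\Sigma$, and then
\[
z_j^2\le y_{j-1}^2-y_j^2+2\Sigma a_j .
\]
Summing gives $z^2\le2\Sigma^2$. On the other hand $\sum_{j\ge1}\tau_j=\tau$, so $\Sigma\le y_0+\sum_j\epsilon_j+L\sqrt\tau\,z$. As $L\sqrt\tau\le1/3$, we obtain $z\le3(y_0+\sum_j\epsilon_j)$. Finally, by \eqref{eq:aj} and \eqref{eq:data},
\[
\Big(\sum_{j\le J}\tau_j^{-1}\|\Pi_j\zeta_j\|^2\Big)^{1/2}\le Lz+\sum_{j\le J}\tau_j^{-1/2}\epsilon_j\le C\eta_n .\qedhere
\]
\end{proof}

\subsection{The gradient}

\begin{proposition}[Differentiability and identification of $Z$]\label{prop:grad}
For $t<T$, the function $v(t,\cdot)$ is $G$-differentiable on $\Hb$. Its gradient is Borel in $(t,x)$, uniformly continuous in $x$, and satisfies
\begin{equation}\label{eq:gradbeta}
|\nabla^Gv(t,x)|\le C\,\cD_1\big((T-t)^\nu\big)\Big[(T-t)^{-1/2}+\int_t^T(s-t)^{-3/4}\beta(s)\dd s\Big].
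\end{equation}
Moreover, the solution of \eqref{eq:bsde} satisfies $Z_s=\nabla^Gv(s,X_s)$ for $\mathrm ds\otimes\mathbb P$-almost every point.
\end{proposition}

\begin{proof}
Take $\tau=\min\{T-t,(3L)^{-2}\}$. We keep measuring time from $t$ until Step 3.

\emph{Step 1: differentiability.}
As $n$ runs over the nonnegative integers, $\lfloor n/j\rfloor$ takes each value exactly $j$ times. Thus
\[
B_j=\frac1j\sum_{n\ge0}\tau_j^{-1/2}\big\|\Pi^{h_j}_{\lfloor n/j\rfloor}\zeta_j\big\|,\qquad j\ge1 .
\]
The Cauchy--Schwarz inequality in $j$ and Lemma \ref{lem:energy} give, for every $j_0\ge1$,
\begin{equation}\label{eq:tail}
\sum_{j\ge j_0}B_j\le C\Big(\sum_{j\ge j_0}j^{-2}\Big)^{1/2}\sum_{n\ge0}\eta_n .
\end{equation}
We have $\sum_n\omega(2^{-n/(4j)}\rho)\le4j\cD_1(\rho)$, and $j\tau_j^{-1/2}\le Cs^{-3/4}$ for $s\in I_j$. Therefore
\[
\sum_{n\ge0}\eta_n\le C\,\cD_1(\tau^\nu)\Big[\kappa+\int_0^\tau s^{-3/4}\beta(s)\dd s\Big]<\infty .
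\]
This bound does not involve $x$. By \eqref{eq:Bj} and \eqref{eq:tail}, the gradients of the partial sums of \eqref{eq:series} converge uniformly on $\Hb$. They are uniformly continuous by Theorem \ref{thm:smooth}. So the sum is $G$-differentiable, with uniformly continuous gradient $\sum_{j\ge0}\zeta_j(0)$.

By Lemma \ref{lem:endpoint}, $B_0\le C\kappa\tau^{-1/2}\cD_1(\tau^\nu)$. If $\tau=T-t$ we may take $\kappa=1$. Otherwise $\tau=(3L)^{-2}$, and $\kappa$ is given by \eqref{eq:vmod}. In both cases \eqref{eq:gradbeta} follows.

\emph{Step 2: the mean of $Z$ near the initial time.}
We have $\sum_{j\ge0}\Theta_j=Y_0+\int_0^\tau\langle Z,\mathrm dW\rangle$ in $L^2(\Omega)$. Taking kernels gives $\E Z=\sum_j\zeta_j$ in $L^2(0,\tau;\Xi)$. Average this over $[0,\varepsilon]$, for $\varepsilon<h_0$.

The terms with $h_j\ge\varepsilon$ converge to $\sum_j\zeta_j(0)$ as $\varepsilon\to0$, by \eqref{eq:Bj} and dominated convergence. The other terms add up to the kernel of $\int_0^\sigma\cH(s,X_s,Z_s)\dd s$, for some $\sigma\le4\varepsilon/\delta$. Their average has norm at most
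\[
\varepsilon^{-1/2}\sigma^{1/2}\Big(\E\int_0^\sigma|\cH(s,X_s,Z_s)|^2\dd s\Big)^{1/2},
\]
which tends to zero.

\emph{Step 3: identification.}
In the original time variable, we have shown that for every $(t,x)$
\[
\overline Z_\varepsilon(t,x):=\frac1\varepsilon\,\E\int_t^{(t+\varepsilon)\wedge T}Z^{t,x}_r\dd r\longrightarrow\nabla^Gv(t,x).
\]
Each $\overline Z_\varepsilon$ is continuous, so $\nabla^Gv$ is Borel. By the flow property,
\[
\overline Z_\varepsilon(s,X_s)=\E\Big[\frac1\varepsilon\int_s^{(s+\varepsilon)\wedge T}Z_r\dd r\,\Big|\,\mathcal F_s\Big].
\]
The right side tends to $Z_s$ in $L^2(\mathrm ds\otimes\mathbb P)$, while the left side tends to $\nabla^Gv(s,X_s)$ pointwise.
\end{proof}

\section{The abstract HJB equation}

\begin{definition}[Mild solution]\label{def:mild}
Let $\mathcal S$ be the class of bounded Borel functions $v$ on $[0,T)\times\Hb$ that are $G$-differentiable in $x$, and whose gradient is Borel, continuous in $x$, and bounded by a multiple of $(T-t)^{-1/2}$. A \emph{mild solution} of \eqref{eq:hjb} is a function $v\in\mathcal S$ such that, for all $(t,x)\in[0,T)\times\Hb$,
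\[
v(t,x)=P_{T-t}\phi(x)+\int_t^TP_{s-t}\big[\cH(s,\cdot,\nabla^Gv(s,\cdot))\big](x)\dd s .
\]
\end{definition}

Uniqueness and verification both follow from a Dynkin formula. Formulae of this kind for mild solutions go back to Federico and Gozzi \cite{FG}. We prove the version we need by replacing the drift with impulses along $G$.

\begin{lemma}[Dynkin formula]\label{lem:dynkin}
Let $f\in C_b(H)$. Let $F:[0,T)\times H\to\R$ be Borel, continuous in $x$, and bounded by a multiple of $(T-s)^{-1/2}$. Suppose that
\[
w(t,x)=P_{T-t}f(x)+\int_t^TP_{s-t}[F(s,\cdot)](x)\dd s
\]
belongs to $\mathcal S$. Let $a$ be a bounded progressive $\Xi$-valued process on any stochastic basis carrying $W$, and let $X_s=S(s-t)x+\int_t^s\cG(s-r)[a_r\dd r+\mathrm dW_r]$. Then
\[
w(t,x)=\E\Big[f(X_T)+\int_t^T\big(F(s,X_s)-\langle\nabla^Gw(s,X_s),a_s\rangle\big)\dd s\Big].
\]
\end{lemma}

\begin{proof}
We may take $a$ predictable. Adjoin an independent Poisson process $\mathsf N$ of rate $n$, and set
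\[
X_s^n=S(s-t)x+\int_t^s\cG(s-r)\dd W_r+\frac1n\int_{(t,s)}\cG(s-r)a_r\dd\mathsf N_r .
\]
The isometry for compensated Poisson integrals gives
\[
\E|X_s^n-X_s|^2=\frac1n\,\E\int_t^s|\cG(s-r)a_r|^2\dd r\le\frac Cn .
\]
Condition on $\mathsf N$. At a jump time $s$ the process restarts from $X^n_s+Ga_s/n\in\Hb$, and until the next jump it is an uncontrolled OU process. By the formula for $w$ and the Markov property, the expectation of $w(s,X_s^n)+\int_t^sF(r,X_r^n)\dd r$ does not change between jumps; here $w(T,\cdot)=f$. Adding the jumps and applying the compensation formula, we get
\[
\E\Big[f(X_T^n)+\int_t^TF(s,X^n_s)\dd s\Big]-w(t,x)=\E\int_t^Tn\big[w(s,X_s^n+Ga_s/n)-w(s,X_s^n)\big]\dd s .
\]
The last integrand equals $\int_0^1\langle\nabla^Gw(s,X^n_s+\theta Ga_s/n),a_s\rangle\dd\theta$. Let $n\to\infty$, using continuity in $x$ and the integrable bound $C(T-s)^{-1/2}$.
\end{proof}

\begin{theorem}[Existence and uniqueness]\label{thm:hjb}
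Under Hypotheses \ref{hyp:sys} and \ref{hyp:hjb}, equation \eqref{eq:hjb} has a unique mild solution $v$. There is a constant $C$, depending on the data, such that $v(t,\cdot)|_H$ has modulus $C\omega$ and
\[
|\nabla^Gv(t,x)|\le C\,(T-t)^{-1/2}\,\cD_1\big((T-t)^\nu\big),\qquad(t,x)\in[0,T)\times\Hb .
\]
For each $t<T$, the gradient $\nabla^Gv(t,\cdot)$ is uniformly continuous on $\Hb$.
\end{theorem}

\begin{proof}
\emph{Existence.}
For $R,\lambda>0$ put $\varrho(s)=Re^{\lambda(T-s)}(T-s)^{-1/2}$. In $\cH(s,x,p)$, replace $p$ by its projection onto the ball of radius $\varrho(s)$. The new Hamiltonian satisfies \eqref{eq:Hbeta} with $\beta=1+\varrho$. Let $v$ be the function associated with it in Section \ref{sec:conv}. Since $e^{-\lambda r}\le(\lambda r)^{-1/8}$,
\[
\int_t^T(s-t)^{-3/4}\varrho(s)\dd s\le C\lambda^{-1/8}\varrho(t).
\]
So \eqref{eq:gradbeta} gives
\[
|\nabla^Gv(t,x)|\le C_1(T-t)^{-1/2}+C_1\lambda^{-1/8}\varrho(t),
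\]
with $C_1>0$ independent of $R$ and $\lambda$. Choose $R=2C_1$ and $\lambda=(2C_1)^8$. Then $|\nabla^Gv|\le\varrho$, and the truncation has no effect at $p=\nabla^Gv$. Insert $Z_s=\nabla^Gv(s,X_s)$ in \eqref{eq:bsde} and take expectations. This shows that $v$ is a mild solution for the original Hamiltonian. Its stated properties follow from \eqref{eq:vmod} and Proposition \ref{prop:grad}.

\emph{Uniqueness.}
The difference $w$ of two mild solutions satisfies the assumptions of Lemma \ref{lem:dynkin}, with $f=0$ and $|F|\le L|\nabla^Gw|$. Write $F=\langle\nabla^Gw,\mathsf a\rangle$, where $\mathsf a(s,x)$ is Borel and $|\mathsf a|\le L$. Girsanov's theorem provides a process $X$ as in the lemma with $a_s=\mathsf a(s,X_s)$. The lemma then gives $w(t,x)=0$.
\end{proof}

\begin{corollary}[Second order regularity]\label{cor:second}
If in addition $\omega(r)=cr^\alpha$ with $\alpha\in(0,1]$, then $v(t,\cdot)$ is twice differentiable along $G$ for $t<T$. The second derivative is continuous in $x$ and bounded on $[0,T']\times\Hb$ for every $T'<T$.
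\end{corollary}

\begin{proof}
Fix $T'<T''<T$. For $t\le T''$ use \eqref{eq:series} with $\tau=\min\{(T-T'')/2,(3L)^{-2}\}$. The source $F=\cH(\cdot,\cdot,\nabla^Gv)$ is bounded up to time $T''+\tau$, so $|g_j|\le C\tau_j$.

Let $x,x'\in H$. The increments of $g_j-g_j(\cdot+S(\tau_j)(x'-x))$ over a distance $r$ are at most
\[
C\min\{\tau_j,|x-x'|^\alpha,r^\alpha\}\le C\tau_j^{2/3}|x-x'|^{\alpha/6}r^{\alpha/6}.
\]
Applying Theorem \ref{thm:smooth} to these differences gives
\[
|\nabla^Gv(t,x)-\nabla^Gv(t,x')|\le C\sum_j\tau_j^{1/6}|x-x'|^{\alpha/6}.
\]
Hence $F(s,\cdot)$ is $\alpha/6$-H\"older on $H$, uniformly for $s\le T''$. Now write
\[
v(t,\cdot)=P_{T''-t}[v(T'',\cdot)]+\int_t^{T''}P_{s-t}[F(s,\cdot)]\dd s
\]
and apply Theorem \ref{thm:smooth} with $q=2$ and $k_1=k_2=0$. The resulting singularity $(s-t)^{-1+\alpha\nu/6}$ is integrable.
\end{proof}

\section{Verification theorem and optimal feedback controls}
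Assume Hypothesis \ref{hyp:control}, and let $v$ be the mild solution for the Hamiltonian \eqref{eq:ham}. By the measurable maximum theorem, there is a Borel map $\gamma(s,x,p)\in U$ attaining the minimum in \eqref{eq:ham}.

\begin{theorem}[Verification and synthesis]\label{thm:ver}
Under Hypotheses \ref{hyp:sys} and \ref{hyp:control}, $V=v$ on $[0,T)\times\Hb$. An admissible system is optimal if and only if $u_s$ attains the minimum in $\cH(s,X_s,\nabla^Gv(s,X_s))$ almost everywhere. For every initial datum, equation \eqref{eq:state} with the feedback
\begin{equation}\label{eq:feedback}
u_s=\gamma\big(s,X_s,\nabla^Gv(s,X_s)\big)
\end{equation}
has a weak solution, which is unique in law and optimal.
\end{theorem}

\begin{proof}
Take an admissible system and write $p_s=\nabla^Gv(s,X_s)$. Lemma \ref{lem:dynkin} with $a_s=b(s,X_s,u_s)$ gives
\[
J(t,x;u)-v(t,x)=\E\int_t^T\big[\langle b(s,X_s,u_s),p_s\rangle+\ell(s,X_s,u_s)-\cH(s,X_s,p_s)\big]\dd s .
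\]
The integrand is nonnegative, and it vanishes exactly when $u_s$ is a minimizer. Under \eqref{eq:feedback}, the added drift is $G$ applied to a bounded Borel function of $(s,X_s)$. Girsanov's theorem therefore gives weak existence and uniqueness in law. The cost of this solution is $v(t,x)$, and all the assertions follow.
\end{proof}

\section{Optimal control of stochastic Volterra integral equations}
\subsection{The lifted problem}
Let
\begin{equation}\label{eq:kernel}
K(t)=K(\infty)+\int_{(0,\infty)}e^{-\lambda t}\mu(\mathrm d\lambda),\qquad\int(1+\lambda)^{-\eta}\mu(\mathrm d\lambda)<\infty\ \text{ for some }\eta\in(0,\tfrac12),
\end{equation}
where $K(\infty)\ge0$ and $\mu$ is a positive measure. These are the admissible kernels of \cite{BdF}, and we use the lift of \cite{FGW,BdF}. Put $\bar\mu=\delta_0+\mu$ and
\[
H=L^2\big((1+\lambda)^\eta\bar\mu\big),\qquad\Hb=L^2\big((1+\lambda)^{-\eta}\bar\mu\big),\qquad\Xi=\R,
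\]
\[
(S(t)x)(\lambda)=e^{-\lambda t}x(\lambda),\qquad G=g\big(K(\infty)1_{\{0\}}+1_{(0,\infty)}\big),\qquad\Gamma x=\int x\dd\bar\mu .
\]
By \eqref{eq:kernel}, $G\in\Hb$, the functional $\Gamma$ is bounded on $H$, and $\Gamma S(t)G=gK(t)$. The semigroup is self-adjoint and contractive, hence analytic. Moreover
\[
\|S(t)\|_{\mathcal L(\Hb,H)}\le\sup_{\lambda\ge0}(1+\lambda)^\eta e^{-\lambda t}\le Ct^{-\eta},\qquad t\in(0,T].
\]
So Hypothesis \ref{hyp:sys} holds with $\nu=\frac12-\eta$.

\begin{theorem}[Nonlinear Volterra control]\label{thm:svie}
Let $K$ satisfy \eqref{eq:kernel}, let $g\ne0$, and let $U$ be a compact metric space. Let $\tilde b,\tilde\ell,\tilde\phi$ be bounded, Borel, continuous in $u$, and Dini continuous in $y$ uniformly in the other variables. For $x\in\Hb$, let $V(t,x)$ be the value of \eqref{eq:svie}--\eqref{eq:sviecost} in the weak formulation, with initial curve $z(s)=\Gamma S(s-t)x$.

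Then $V$ is the unique mild solution of \eqref{eq:hjb}. At every such curve it is differentiable in the direction $K(\cdot-t)$, with derivative $O((T-t)^{-1/2})$. The feedback \eqref{eq:feedback} defines an optimal control in the weak sense.
\end{theorem}

\begin{proof}
Set $b=g^{-1}\tilde b(s,\Gamma x,u)$, $\ell=\tilde\ell(s,\Gamma x,u)$ and $\phi=\tilde\phi\circ\Gamma$. Hypothesis \ref{hyp:control} holds by \eqref{eq:jensen}. If $X$ solves the lifted equation, then $\Gamma X$ solves \eqref{eq:svie}. Conversely, given a solution $y$ of \eqref{eq:svie}, define $X$ by the mild formula with drift $g^{-1}\tilde b(r,y(r),u(r))$. Applying $\Gamma$ shows that $\Gamma X=y$. So the two control problems coincide. Adding $\theta G$ to $x$ adds $\theta gK(\cdot-t)$ to $z$. Theorems \ref{thm:hjb} and \ref{thm:ver} now apply.
\end{proof}

\begin{example}[Costs on the forward curve]
Theorems \ref{thm:hjb} and \ref{thm:ver} do not require the data to factor through $\Gamma$. For a bounded Lipschitz $\sigma\ge0$, the volatility index
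\[
x\mapsto\Big(\frac1\Delta\int_0^\Delta\sigma\big(\Gamma S(r)x\big)\dd r\Big)^{1/2}
\]
is $\frac12$-H\"older on $H$. Any Dini continuous function of it may enter the drift, the running cost or the terminal cost.
\end{example}

\subsection{Sharpness for kernels used in volatility modeling}
Assume, in addition to \eqref{eq:kernel}, that for some $a>0$
\begin{equation}\label{eq:lower}
\mu(\mathrm d\lambda)\ge e^{-a\lambda}\dd\lambda\quad\text{on }[a,\infty).
\end{equation}
This holds for the Riemann--Liouville and gamma kernels $t^{\alpha-1}e^{-ct}$, with $\alpha\in(1/2,1)$ and $c\ge0$, whose density is a multiple of $(\lambda-c)^{-\alpha}$ on $(c,\infty)$. It also holds for $\log(1+1/t)$, whose density is $(1-e^{-\lambda})/\lambda$, and for the time shifts of all these kernels.

\begin{theorem}[Necessity of the Dini conditions]\label{thm:sharp}
Consider the lift of a kernel satisfying \eqref{eq:kernel} and \eqref{eq:lower}, with $g\neq0$. Fix $t\in(0,T]$ and $k_1,\dots,k_q\ge0$, and let $N=\sum_i(2k_i+1)$. Let $\omega$ be a modulus for which \eqref{eq:dini} fails. Then there is a bounded $f$ with modulus $\omega$ for which $\Phi(y)=\E f(y+W_A(t))$ has no bounded iterated derivative along $A^{k_1}S(t)G,\dots,A^{k_q}S(t)G$. If $q=1$, the derivative does not exist at $y=0$.

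Consequently, for this lift, \eqref{eq:hjb} has a mild solution for all data obeying the bounds of Hypothesis \ref{hyp:hjb} with a given modulus $\omega$ if and only if $\omega$ is a Dini modulus.
\end{theorem}

\begin{proof}
\emph{Step 1: linear functionals that peak at time $t$.}
Let $\mathsf p_n(r)=n^{-1}\sum_{i<n}(2i+1)\mathsf L_i(2r-1)$. Then $\|\mathsf p_n\|_{L^2(0,1)}=1$, and \eqref{eq:leg} gives $\mathsf p_n^{(k)}(1)\sim n^{2k+1}/(k+1)!$ as $n\to\infty$. The map $\psi(s)=(1-e^{-s})/(1-e^{-t})$ is an increasing diffeomorphism of $[0,t]$ onto $[0,1]$. Write
\[
\mathsf p_n(\psi(s))=\sum_{i<n}c_{n,i}e^{-is}.
\]
Since $|\mathsf L_i(z)|\le(2|z|+1)^i$ for complex $z$, Cauchy's inequalities give $\sum_i|c_{n,i}|\le e^{Cn}$. Define
\[
\Lambda_ny=\frac1g\sum_{i<n}c_{n,i}\int_{a+i}^{a+i+1}y(\lambda)\dd\lambda,\qquad y\in H .
\]
By \eqref{eq:lower}, $\Lambda_n$ is a bounded functional, and $\|\Lambda_n\|\le2^{dn}$ for some integer $d\ge1$ and all $n\ge1$. Moreover
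\[
\varphi_n(s):=\Lambda_nS(s)G=\mathsf p_n(\psi(s))\int_a^{a+1}e^{-\lambda s}\dd\lambda .
\]
So the variance $\sigma_n^2=\int_0^t\varphi_n^2$ of $\Lambda_nW_A(t)$ is bounded in $n$. By the chain rule,
\[
\Lambda_nA^kS(t)G=\varphi_n^{(k)}(t)\sim c_kn^{2k+1},\qquad c_k>0 .
\]
Put $b_n=(\varphi_n^{(k_i)}(t))_{i\le q}\in\R^q$. Choose $n_0\ge1$ and $c>0$ such that $\prod_ib_{n,i}\ge cn^N$ for $n\ge n_0$.

\emph{Step 2: the datum.}
Let $\epsilon_n=4^{-dn}$ and $a_n=\omega(\epsilon_n)-\omega(\epsilon_{n+1})\ge0$. Set
\[
f(y)=\frac13\sum_{n\ge n_0}a_n\cos\Big(\Lambda_ny-\frac{q\pi}2\Big).
\]
Let $r=|y-y'|>0$, and consider $3|f(y)-f(y')|$. The terms with $\epsilon_n\le r$ contribute at most $2\omega(r)$ in total. By concavity, a term with $\epsilon_n>r$ contributes at most
\[
\omega(\epsilon_n)\,\epsilon_n^{-1/2}r\le\omega(r)\,\epsilon_n^{1/2}.
\]
Since $\sum_{n\ge1}\epsilon_n^{1/2}\le1$, the bounded function $f$ has modulus $\omega$. The failure of \eqref{eq:dini} gives
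\begin{equation}\label{eq:div}
\sum_{n\ge1}a_nn^N=\sum_{n\ge1}\omega(\epsilon_n)\big(n^N-(n-1)^N\big)=\infty .
\end{equation}

\emph{Step 3: the derivative.}
For $\theta\in\R^q$,
\[
\Psi(\theta):=\Phi\Big(\sum_i\theta_iA^{k_i}S(t)G\Big)=\frac13\sum_{n\ge n_0}a_ne^{-\sigma_n^2/2}\cos\Big(\theta\cdot b_n-\frac{q\pi}2\Big).
\]
Let $\Psi_\varepsilon$ be the convolution of $\Psi$ with the centered Gaussian density of covariance $\varepsilon I$. By \eqref{eq:div} and monotone convergence,
\[
\partial_1\cdots\partial_q\Psi_\varepsilon(0)=\frac13\sum_{n\ge n_0}a_ne^{-\sigma_n^2/2}e^{-\varepsilon|b_n|^2/2}\prod_ib_{n,i}\longrightarrow\infty\qquad(\varepsilon\to0).
\]
A bounded iterated derivative of $\Psi$ would bound the mixed difference quotients of $\Psi$, hence those of $\Psi_\varepsilon$, and this is a contradiction. If $q=1$ and the bounded function $\Psi$ were differentiable at $0$, we would have $|\Psi(\theta)-\Psi(0)|\le C|\theta|$ on $\R$. This would give $|\Psi_\varepsilon'(0)|\le C$, again a contradiction.

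For the last assertion, sufficiency is Theorem \ref{thm:hjb}. For necessity take $q=1$, $k_1=0$, $t=T$, $\phi=f$ and $\cH=0$. A mild solution would equal $P_Tf$ at time $0$, and this function is not $G$-differentiable at $x=0$.
\end{proof}

\begin{remark}[The range conditions fail]
Condition \eqref{eq:range} with $B=G$ would make $P_tf$ differentiable along $G$ for every bounded Borel $f$. Under \eqref{eq:lower} it therefore fails for every $t\in(0,T]$. Imposing it on the observed trajectories $(\Gamma S(s)x)_{s>0}$, in the manner of \cite{GM25,BF}, gives the same condition, because the Laplace transform is injective.
\end{remark}

\begin{remark}[Analyticity cannot be omitted]
Let $S$ be the left shift on $H=\Hb=L^2(0,1)$ and let $G=1$, so that $S(s)G=1_{(0,1-s)}$. Take $\chi\in C_c^\infty(-\frac12,\frac12)$ with $\chi(0)=1$, and put $\varphi_n(s)=n\chi(n^2(s-\frac12))$. The functional $\Lambda_ny=-\int_0^1\varphi_n'(1-r)y(r)\dd r$ has norm $O(n^2)$ and satisfies $\Lambda_nS(s)G=\varphi_n(s)$. Hence $f=\sum_{j\ge0}2^{-j}\sin\Lambda_{2^j}$ is bounded and $\frac12$-H\"older. The $\varphi_n$ are bounded in $L^2$ and $\varphi_n(\frac12)=n$, so Step 3 above shows that $P_{1/2}f$ is not differentiable along $G$ at $0$.
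\end{remark}

\begin{thebibliography}{99}\small
\bibitem{BdF} G. Bolli and F. de Feo, Optimal control of stochastic Volterra integral equations with completely monotone kernels and stochastic differential equations on Hilbert spaces with unbounded control and diffusion operators, arXiv:2602.17578, 2026.
\bibitem{BF} G. Bolli and F. Fuchs, Projected evolutionary lifting and well-posedness of stationary Hamilton--Jacobi--Bellman equations in infinite dimensions, arXiv:2605.05028, 2026.
\bibitem{BCM} S. Bonaccorsi, F. Confortola and E. Mastrogiacomo, Optimal control for stochastic Volterra equations with completely monotone kernels, \emph{SIAM J. Control Optim.} 50 (2012).
\bibitem{BDHPS} Ph. Briand, B. Delyon, Y. Hu, \'E. Pardoux and L. Stoica, $L^p$ solutions of backward stochastic differential equations, \emph{Stochastic Process. Appl.} 108 (2003).
\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, 2nd ed., Cambridge University Press, 2014.
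\bibitem{DFT} A. Debussche, M. Fuhrman and G. Tessitore, Optimal control of a stochastic heat equation with boundary-noise and boundary-control, \emph{ESAIM Control Optim. Calc. Var.} 13 (2007).
\bibitem{FGS} G. Fabbri, F. Gozzi and A. \'Swi\k{e}ch, \emph{Stochastic Optimal Control in Infinite Dimension}, Springer, 2017.
\bibitem{FG} S. Federico and F. Gozzi, Verification theorems for stochastic optimal control problems in Hilbert spaces by means of a generalized Dynkin formula, \emph{Ann. Appl. Probab.} 28 (2018).
\bibitem{Fon} N. Fontana, Optimal control and mean field games in weak formulation for stochastic Volterra equations, arXiv:2612.22430, 2026.
\bibitem{FP} N. Fournier and J. Printems, Absolute continuity for some one-dimensional processes, \emph{Bernoulli} 16 (2010).
\bibitem{FGW} M. Friesen, S. Gerhold and K. Wiedermann, Small-time central limit theorems for stochastic Volterra integral equations and their Markovian lifts, preprint, 2024.
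\bibitem{FT02} M. Fuhrman and G. Tessitore, Nonlinear Kolmogorov equations in infinite dimensional spaces: the backward stochastic differential equations approach and applications to optimal control, \emph{Ann. Probab.} 30 (2002).
\bibitem{FT05} M. Fuhrman and G. Tessitore, Generalized directional gradients, backward stochastic differential equations and mild solutions of semilinear parabolic equations, \emph{Appl. Math. Optim.} 51 (2005).
\bibitem{GP} I. Gasteratos and A. Pannier, Kolmogorov equations for stochastic Volterra processes with singular kernels, arXiv:2509.21608, 2025.
\bibitem{GY} S. Geiss and J. Ylinen, Decoupling on the Wiener space, related Besov spaces, and applications to BSDEs, \emph{Mem. Amer. Math. Soc.} 272 (2021).
\bibitem{GM17} F. Gozzi and F. Masiero, Stochastic optimal control with delay in the control I: solving the HJB equation through partial smoothing, \emph{SIAM J. Control Optim.} 55 (2017); erratum, 2021.
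\bibitem{GM23} F. Gozzi and F. Masiero, Stochastic control problems with unbounded control operators: solutions through generalized derivatives, \emph{SIAM J. Control Optim.} 61 (2023).
\bibitem{GM25} F. Gozzi and F. Masiero, Lifting partial smoothing to solve HJB equations and stochastic control problems, arXiv:2306.06016.
\bibitem{HM} M. Hairer and J. C. Mattingly, Ergodicity of the 2D Navier--Stokes equations with degenerate stochastic forcing, \emph{Ann. of Math.} 164 (2006).
\bibitem{Ham} Y. Hamaguchi, Markovian lifting and asymptotic log-Harnack inequality for stochastic Volterra integral equations, arXiv:2304.06683.
\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{Lun} A. Lunardi, Schauder estimates for a class of degenerate elliptic and parabolic operators with unbounded coefficients in $\R^n$, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 24 (1997).
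\bibitem{Mas} F. Masiero, Semilinear Kolmogorov equations and applications to stochastic optimal control, \emph{Appl. Math. Optim.} 51 (2005).
\bibitem{Pan} A. Pannier, Functional integration by parts formulae for stochastic Volterra processes, arXiv:2605.30068, 2026.
\bibitem{Sei} T. I. Seidman, How violent are fast controls?, \emph{Math. Control Signals Systems} 1 (1988).
\end{thebibliography}

\end{document}
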